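# Stochastic Gradient Methods with Hutchinson's Preconditioner: Limits on Badly Scaled Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaled SARAH and Scaled L-SVRG use Hutchinson's estimate of the Hessian diagonal to cope with bad scaling, but their known guarantees are no better than those of unscaled methods. We determine how far these guarantees can be improved. We study sums of $n$ strongly convex functions that become well conditioned under an unknown diagonal preconditioner of condition number $\kappa$. When the dimension is a sufficiently large polynomial in $\kappa$ and $n$, we prove four complexity bounds that are tight up to logarithmic factors.

With the best constant step-size and floor, warm start and deterministic momentum schedule, the last iterate of either method has complexity $n+\kappa$ in expectation, so scaling gains nothing. With constant success probability the complexity is $n+\kappa^{1/2}$. With the best fixed diagonal preconditioner computable from the same Hessian probes it is $n+\kappa^{1/3}$. Over all span methods whose diagonal preconditioners are computed from these probes it is $n+\kappa^{1/5}$.

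## 1 Introduction

The subject of this paper is the finite-sum problem

$$\min_{w\in\mathbb R^d}\Big\{P(w)=\frac1n\sum_{i=1}^n f_i(w)\Big\},\tag{1}$$

with minimizer $w^*$ and optimal value $P^*$, when the coordinates of $w$ have very different scales.

Sadiev et al. (2022) proposed Scaled SARAH and Scaled L-SVRG for such problems. These methods combine variance reduction (Nguyen et al., 2017; Kovalev et al., 2020; Li et al., 2021) with the preconditioner of OASIS (Jahani et al., 2022). Like that of AdaHessian (Yao et al., 2021), this preconditioner is based on Hutchinson's diagonal estimator (Bekas et al., 2007). The methods do well in experiments with rescaled features. Their proven complexity, however, is that of the unscaled methods with an extra factor $\Gamma/\alpha\ge1$, the ratio of the spectral bounds on the preconditioner.

Sadiev et al. give a two-dimensional example suggesting that their analysis cannot be improved when the momentum $\beta$ of the preconditioner is zero. They leave two questions open: whether a better choice of $\beta$ helps, and why scaled methods can beat unscaled ones at all.

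The estimation error of Hutchinson's method is well understood (Baston and Nakatsukasa, 2022; Hallman et al., 2023; Dharangutte and Musco, 2023). These results do not determine the cost of optimization, because a method may converge long before all diagonal entries are accurate. Other work obtains diagonal scalings from different information, such as matrix entries, adaptively chosen products or gradients (Jambulapati et al., 2020; Gao et al., 2023; Abdukhakimov et al., 2023). Recent matrix-vector lower bounds (Dereziński et al., 2026; Shamir, 2026) concern general ill-conditioned matrices, with no promise that a good diagonal scaling exists. We know of no earlier matching upper and lower bounds for Hutchinson-preconditioned methods on badly scaled problems.

### 1.1 Notation and Assumptions

We write $\|x\|_D^2=x^\top Dx$, and $\odot$ is the Hadamard product. The letters $c$ and $C$ denote small and large positive absolute constants, which may change from line to line. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(nd\kappa/\varepsilon)$.

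We consider problems whose only difficulty is bad scaling.

**Assumption 1 (Bad scaling).** Each $f_i$ is twice continuously differentiable, and there is a diagonal matrix $\Lambda$ with $\mu I\preceq\Lambda\preceq LI$ such that

$$\tfrac12\Lambda\preceq\nabla^2f_i(w)\preceq2\Lambda\qquad\text{for all }i\text{ and }w.$$

A method knows $\mu$ and $L$, but not $\Lambda$. Put $\kappa=L/\mu$ and $\Delta_0=P(w_0)-P^*$. These problems are $2L$-smooth and satisfy the Polyak–Łojasiewicz (PL) condition with constant $\mu/2$, so they belong to the class of Sadiev et al.

A point $w$ is an *$\varepsilon$-solution* if $P(w)-P^*\le\varepsilon\Delta_0$. The output is the last iterate, as in the PL proofs of Sadiev et al. A *probe* is a pair $(z,\nabla^2P_{\mathcal J}(w)z)$, where $P_{\mathcal J}$ is a batch average and $z$ is a fresh vector of independent uniform signs. The *cost* of a run is the expected number of component gradients and probes. Our upper bounds use batches of size one.

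The corollaries concern the range

$$\kappa\ge C,\qquad d\ge n,\qquad C\log\kappa\le\log d\le\kappa^{1/10},\qquad C\le\log\tfrac1\varepsilon\le\kappa^{1/10}.\tag{2}$$

### 1.2 Contributions

**Table 1.** Worst-case cost under Assumption 1 in the range (2). With the exact Hessian diagonal the cost would be $\tilde O(n)$.

| Methods | Guarantee | Cost | Reference |
|---|---|---|---|
| Scaled SARAH | expectation | $\tilde O(n+\frac\Gamma\alpha\sqrt n\,\kappa)$ | Sadiev et al. |
| Scaled SARAH or L-SVRG, best tuning | expectation | $\tilde\Theta(n+\kappa)$ | Corollary 1 |
| Scaled SARAH or L-SVRG, best tuning | probability 2/3 | $\tilde\Theta(n+\kappa^{1/2})$ | Corollary 1 |
| Same updates, best fixed diagonal preconditioner computed from probes | probability 2/3 | $\tilde\Theta(n+\kappa^{1/3})$ | Corollary 2 |
| All probe-scaled methods (Section 4) | probability 2/3 | $\tilde\Theta(n+\kappa^{1/5})$ | Corollary 3 |

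- **No gain in expectation.** With a constant step-size and floor, no deterministic momentum schedule improves the exponent of $\kappa$ in expectation. The obstruction already appears on quadratics in dimension four.
- **A square root in probability.** The same algorithms do beat their unscaled versions if a small failure probability is allowed. For $n=1$ and the range (2), their optimal cost is $\Theta(\sqrt{\kappa\log d\log(1/\varepsilon)})$, with no hidden logarithms.
- **A better floor.** Replacing the scalar floor by a coordinatewise confidence width improves the exponent from $1/2$ to $1/3$. No fixed diagonal preconditioner computed from probes gives a smaller exponent for these updates.
- **The limit of the probes.** Arbitrary processing of the probes into diagonal matrices, combined with arbitrary step-sizes, momentum and line searches, reaches the exponent $1/5$ and no further.

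**Paper outline.** Section 2 describes the preconditioners. Section 3 treats Scaled SARAH and Scaled L-SVRG, and Section 4 treats general probe-scaled methods. Sections 5 and 6 discuss the results and conclude. All proofs are in the appendices.

## 2 Diagonal Preconditioner

A probe gives the *sample* $Y=z\odot\nabla^2P_{\mathcal J}(w)z$. The matrix $D_0$ is the average of $\operatorname{diag}(Y)$ over $m\ge1$ samples taken at $w_0$. Afterwards, with one new sample $Y$ taken at $w_t$ in iteration $t$,

$$D_t=\beta_tD_{t-1}+(1-\beta_t)\operatorname{diag}(Y),\qquad(\hat D_t)_{kk}=\max\{\alpha,|(D_t)_{kk}|\}.\tag{3}$$

Here $\alpha>0$ is the *floor*. We allow any deterministic sequence $\beta_t\in[0,1]$. This covers constant momentum, the averaging rule $\beta_t=1-1/(t+1)$ suggested by Sadiev et al., and the frozen preconditioner $\beta_t\equiv1$.

A coordinate of curvature $\lambda$ can have sampling noise of order $\sqrt{L\lambda}$. After $m$ samples, curvatures below $L/m$ may therefore be unresolved, and a scalar floor treats them all alike. The size of the noise is itself informative, however. With $Y_1,\dots,Y_m$ the initial samples and $\ell>0$ a parameter, define

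$$\check D_{kk}=\max\Big\{\frac\mu8,\ |(D_0)_{kk}|,\ \frac1m\Big(2\ell\sum_{j=1}^m(Y_j)_k^2\Big)^{1/2}\Big\}.\tag{4}$$

The last term is a standard self-normalized confidence width. It equals $\sqrt{2\ell/m}$ times the root-mean-square statistic used by Dauphin et al. (2015) and in AdaHessian.

**Lemma 1.** Suppose that Assumption 1 holds. Let $\delta\in(0,1)$, $\ell=\log(3d/\delta)$, $m\ge128\ell$ and $\alpha=32L\ell/m$. With probability at least $1-\delta$,

$$\tfrac18\Lambda\preceq\hat D_0\preceq\Big(3+\frac{32\kappa\ell}m\Big)\Lambda,\qquad\tfrac18\Lambda\preceq\check D\preceq\Big(2+6\sqrt{\frac{\kappa\ell}m}\Big)\Lambda.$$

## 3 Scaled SARAH and Scaled L-SVRG

Both methods start from $v_0=\nabla P(w_0)$ and iterate

$$w_{t+1}=w_t-\eta\hat D_t^{-1}v_t.\tag{5}$$

Let $i$ be a fresh uniform index in each iteration.

- Scaled SARAH sets $v_{t+1}=\nabla P(w_{t+1})$ with probability $p$. Otherwise it sets $v_{t+1}=v_t+\nabla f_i(w_{t+1})-\nabla f_i(w_t)$.
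- Scaled L-SVRG keeps a reference point $y$, initially $w_0$, and resets it to $w_t$ with probability $p$. It then sets $v_{t+1}=\nabla f_i(w_{t+1})-\nabla f_i(y)+\nabla P(y)$.

A *tuning* is a deterministic choice of $m,\alpha,(\beta_t),p,\eta$ and the number $T$ of iterations. The next two theorems hold for both methods and every $n$.

**Theorem 1.** For every tuning with $m\le c\kappa$ and $T\ge\log\kappa$, there is a quadratic problem of dimension at most four, satisfying Assumption 1, on which

$$\mathbb E[P(w_T)-P^*]\ge\tfrac12e^{-CT/\kappa}\Delta_0.$$

This is the rate of unscaled gradient descent. Any much faster tuning is ruined by rare runs in which an estimate stays near zero. In high dimension such events are no longer rare: at all times some coordinate is affected, and the resulting growth passes from one coordinate to the next.

**Theorem 2.** Let $\ell$ and $N$ be integers with $\log\kappa\le\ell\le N\le c\kappa$, and let $d\ge e^{8\ell}$. Consider tunings with $T\ge\ell$ and $m+T\le N$.

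(a) For every such tuning there is a problem satisfying Assumption 1 on which, with probability at least $0.9$,

$$P(w_T)-P^*\ge\frac12\exp\Big(-\frac{CTN}{\kappa\ell}\Big)\Delta_0.\tag{6}$$

(b) There is one quadratic problem satisfying Assumption 1, depending only on $\mu,L,N,\ell,d$, with the following property. For every choice of the other parameters and every $\eta>0$, at least four fifths of the step-sizes in $[\eta,1.05\eta]$, in Lebesgue measure, satisfy (6) with probability at least $0.9$.

The matching upper bounds follow from Lemma 1 and a standard analysis in a fixed norm.

**Theorem 3.** Suppose that Assumption 1 holds and that $\hat D_t\equiv D$ is fixed, with $\frac18\Lambda\preceq D\preceq\chi\Lambda$ and $\chi\ge2$. Let $\eta=1/96$, $p=1/n$ and $\varepsilon\le1/2$. Both methods reach $\mathbb E[P(w_T)-P^*]\le\varepsilon\Delta_0$ at cost $O((n+\chi)\log(n\chi/\varepsilon))$. For $n=1$, the cost is $O(\chi\log(1/\varepsilon))$.

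**Corollary 1.** Under Assumption 1 and (2), the worst-case cost of either method with its best tuning is

(a) $\tilde\Theta(n+\kappa)$ for an $\varepsilon$-solution in expectation;

(b) $\tilde\Theta(n+\sqrt\kappa)$ for an $\varepsilon$-solution with probability $2/3$. For $n=1$, this cost is $\Theta(\sqrt{\kappa\log d\log(1/\varepsilon)})$.

## 4 Probe-Scaled Methods

We now keep the probes and allow the update rule to change.

**Definition 1.** A *probe-scaled method with budget $(N,T)$* takes $N$ probes and $T$ component gradients $g_t=\nabla f_{i_t}(w_t)$, $0\le t<T$, and outputs $w_T$. Its points satisfy

$$w_t\in w_0+\operatorname{span}\{B_jg_r:\ 1\le j\le T,\ 0\le r<t\}.\tag{7}$$

The matrices $B_j$ are diagonal. They are arbitrary measurable functions of the probes and of independent randomness. The coefficients in (7) are unrestricted and may depend on the entire problem.

This class contains the methods of Section 3, OASIS with its adaptive learning rate, and AdaHessian. It also contains their combinations with momentum, Polyak step-sizes, exact line search or conjugate gradients.

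**Theorem 4.** Let $\kappa\ge2$, $1\le N\le\kappa$, $T\ge1$ and $d\ge CN^2T^{12}$. For every probe-scaled method with budget $(N,T)$, there is a quadratic problem with identical components, satisfying Assumption 1, on which, with probability at least $0.9$,

$$P(w_T)-P^*\ge c\exp\big(-22\,T\,(N/\kappa)^{1/4}\big)\Delta_0.$$

Thus $N$ probes leave an effective condition number of order $\sqrt{\kappa/N}$. By Lemma 1, the matrix (4) attains this up to a factor of order $\sqrt{\log d}$.

To match the bound for all $n$, we combine (4) with Nesterov's method and use one component as a model of the sum. The latter idea is from Shamir et al. (2014).

> **Algorithm 1.** Input: $w_0$, $m$, $\ell$.
>
> 1. Compute $\check D$ by (4). Set $\chi=2+6\sqrt{\kappa\ell/m}$ and $\bar w=w_0$.
> 2. Compute $g=\nabla P(\bar w)$ and define
> $$M(w)=\langle g,w-\bar w\rangle+4\big[f_1(w)-f_1(\bar w)-\langle\nabla f_1(\bar w),w-\bar w\rangle\big].$$
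> 3. Starting at $\bar w$, run $\lceil C\sqrt\chi\rceil$ steps of Nesterov's method on $M$ in the norm $\|\cdot\|_{\check D}$, with smoothness constant $64$ and strong convexity constant $2/\chi$.
> 4. Replace $\bar w$ by the result and return to Step 2.

**Theorem 5.** Suppose that Assumption 1 holds, let $\ell$ and $m$ be as in Lemma 1, and let $\varepsilon\le1/2$. With probability at least $1-\delta$, Algorithm 1 finds an $\varepsilon$-solution at cost

$$m+O\Big(\big(n+(\kappa\ell/m)^{1/4}\big)\log\tfrac1\varepsilon\Big).$$

**Corollary 2.** Suppose that Assumption 1 and (2) hold. Allow $\hat D_t$ in (5) to be replaced by any fixed diagonal matrix computed from initial probes. The optimal worst-case cost of an $\varepsilon$-solution with probability $2/3$ is $\tilde\Theta(n+\kappa^{1/3})$, and (4) attains it.

**Corollary 3.** Suppose that Assumption 1 and (2) hold. Over all probe-scaled methods, the optimal worst-case cost of an $\varepsilon$-solution with probability $2/3$ is $\tilde\Theta(n+\kappa^{1/5})$, and Algorithm 1 attains it.

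## 5 Discussion

- **Why scaling helps.** On this class, the benefit of (3) is invisible to a worst-case analysis in expectation. Once a failure probability is allowed, it is a polynomial speed-up.
- **The role of $\beta$.** For $n=1$ and the range (2), a warm start followed by $\beta_t\equiv1$ attains the cost in Corollary 1(b). It is therefore optimal among deterministic schedules up to a constant factor.
- **Scope of the lower bounds.** Theorems 1 and 2 concern the last iterate, with constant $\eta$ and $\alpha$. To cover every step-size, Theorem 2(a) uses a non-quadratic problem whose Hessian may vary rapidly. Theorem 4 has none of these restrictions. It does not cover preconditioners built from gradients, as in Adam, or from adaptively chosen probe vectors.
- **Scope of the upper bounds.** They use Assumption 1, and no speed-up is claimed for general nonconvex problems.

## 6 Conclusion

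On high-dimensional problems that suffer only from bad scaling, the exponent of $\kappa$ for Scaled SARAH and Scaled L-SVRG is $1$ in expectation and $1/2$ in probability. A better fixed preconditioner lowers it to $1/3$, and the limit for probe-scaled methods is $1/5$. The complexity in probability in low dimension remains open, as does the exact power of $\log d$ in Corollaries 2 and 3.

## Appendix A. Lemma 1

*Proof.* Fix a coordinate $k$, put $\lambda=\Lambda_{kk}$, and condition on the batches. Let $H_j$ be the $j$th batch Hessian. The $k$th entry of the $j$th sample is $y_j=(H_j)_{kk}+\xi_j$, where $(H_j)_{kk}\in[\lambda/2,2\lambda]$. The $\xi_j$ are independent weighted sums of signs, with variance at most

$$(H_j^2)_{kk}\le2L(H_j)_{kk}\le4L\lambda.$$

Let $\bar\xi$ be their average and $\operatorname{rms}(\xi)=(m^{-1}\sum_j\xi_j^2)^{1/2}$. Put $\tau=\sqrt{2\ell/m}\le1/8$.

Given the magnitudes $|\xi_j|$, the signs are independent and uniform. Hoeffding's inequality therefore gives $|\bar\xi|\le\tau\operatorname{rms}(\xi)$, except with probability $2e^{-\ell}$.

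The sub-Gaussian bound $\mathbb E\exp(\xi_j^2/(16L\lambda))\le\sqrt2$ and Markov's inequality give $\operatorname{rms}(\xi)\le4\sqrt{L\lambda}$, except with probability $2^{m/2}e^{-m}\le e^{-\ell}$. By a union bound, both estimates hold for all $k$ with probability at least $1-\delta$.

On this event,

$$|\bar\xi|\le4\tau\sqrt{L\lambda}\le\lambda/4+16\tau^2L=\lambda/4+\alpha.$$

Hence $(D_0)_{kk}+\alpha\ge\lambda/4$ and $|(D_0)_{kk}|\le9\lambda/4+\alpha$. This proves the bounds on $\hat D_0$.

The last term of (4) is $\tau\operatorname{rms}(y)$, and $|\operatorname{rms}(y)-\operatorname{rms}(\xi)|\le2\lambda$. Thus

$$(D_0)_{kk}+\tau\operatorname{rms}(y)\ge\lambda/2-2\tau\lambda\ge\lambda/4,$$

so $\check D_{kk}\ge\lambda/8$. Each term of (4) is at most $2\lambda+4\tau\sqrt{L\lambda}\le(2+6\sqrt{\kappa\ell/m})\lambda$. ∎

## Appendix B. Scaled SARAH and Scaled L-SVRG

In all lower bounds we rescale the objective, and $\alpha$ with it, so that $L=1$ and $\mu=1/\kappa$. A construction extends to any larger dimension by adding decoupled coordinates that start at their optimum.

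For Theorems 1 and 2 we take $f_i=P$ for all $i$. Then $v_t=\nabla P(w_t)$ for both methods and every $p$. Put $\bar\alpha=\max\{\alpha,\mu\}$.

On the *slow problem* $P(w)=\mu w^2/2$, every sample equals $\mu$. Hence

$$P(w_T)=(1-\eta\mu/\bar\alpha)^{2T}\Delta_0.\tag{8}$$

If $\eta\mu/\bar\alpha\le1/2$, this is at least $e^{-4T\eta\mu/\bar\alpha}\Delta_0$.

### B.1 Keeping an estimate near zero

For $\mu\le h\le2^{-10}$, define the grid $\Sigma=\frac\mu4\mathbb Z\cap[0,\sqrt h/16]$. It has at most $\kappa$ points. For $\sigma\in\Sigma$, let

$$G_\sigma=\begin{pmatrix}h&h&\sigma&\sigma\\h&1&0&0\\\sigma&0&1&0\\\sigma&0&0&1\end{pmatrix}.$$

The vector $q=(h,\sigma,\sigma)/\sqrt h$ has norm at most $1/8$. So $G_\sigma$ lies between $7/8$ and $9/8$ times its diagonal.

Call the first coordinate the *head*. Its sample is

$$h(1+\zeta)+\sigma(\zeta'+\zeta''),$$

where $\zeta,\zeta',\zeta''$ are independent uniform signs. Let $x_t$ be its entry of $D_t$.

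**Lemma 2.** For all $m$, $(\beta_t)$ and integers $t,\ell\ge0$, there is $\sigma\in\Sigma$ such that

$$\Pr\big(|x_r|\le\mu/2\text{ for }t\le r\le t+\ell\big)\ge\kappa^{-2}e^{-2048h(m+t)}4^{-\ell}.$$

*Proof.* The estimate $x_t$ is a deterministic convex combination of $m+t$ samples. Thus $x_t=hU+\sigma X$, where $U\in[0,2]$ and $X\in[-2,2]$ do not depend on $\sigma$. Put $\theta=32\sqrt h\le1$ and $\mathcal E=\{X\le-\theta\}$.

Let $\mathbb Q$ be the law under which the $2(m+t)$ signs in $X$ are independent with mean $-\theta$. Then

$$-2\theta=\mathbb E_{\mathbb Q}X\ge-2\,\mathbb Q(\mathcal E)-\theta,$$

so $\mathbb Q(\mathcal E)\ge\theta/2$. The density of $\mathbb Q$ with respect to the uniform law has second moment $(1+\theta^2)^{2(m+t)}$. By the Cauchy–Schwarz inequality,

$$\Pr(\mathcal E)\ge\tfrac14\theta^2(1+\theta^2)^{-2(m+t)}\ge\kappa^{-1}e^{-2048h(m+t)}.$$

On $\mathcal E$, the function $\sigma\mapsto hU+\sigma X$ has a zero in $[0,2h/\theta]=[0,\sqrt h/16]$. Its slope has modulus at most $2$, so some grid point gives $|x_t|\le\mu/2$. Consequently one fixed grid point does so with probability at least $\Pr(\mathcal E)/\kappa$.

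Independently, each later sample is zero with probability at least $1/4$. A zero sample cannot increase the modulus of the estimate. ∎

### B.2 Proof of Theorem 1

If $\eta>2\max\{\alpha,1\}$, the objective $w^2/2$ increases at every step, and we are done. Otherwise put $h=18\bar\alpha/\eta$. Then $h\ge\mu$ and $\eta\mu/\bar\alpha=18\mu/h$. Note also that $\kappa\ge1/c$, because $m\ge1$.

*Case 1: $h>2^{-10}$.* Here $18\mu/h\le C/\kappa\le1/2$, and (8) gives the claim.

*Case 2: $T<2048hm$.* Here $2T\cdot18\mu/h\le Cm/\kappa\le1/2$. By (8) and Bernoulli's inequality, $P(w_T)\ge\Delta_0/2$.

*Case 3: $h\le2^{-10}$ and $T\ge2048hm$.* Apply Lemma 2 with $t=0$ and $\ell=T$, and take $P(w)=\frac12w^\top G_\sigma w$. Since $T\ge\log\kappa$, the event of the lemma has probability at least $(4e^3)^{-T}$.

Write $w=(u/\sqrt h,y)$ with $y\in\mathbb R^3$, and start from $u=1$, $y=0$. One step reads

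$$u^+=u-a(u+q^\top y),\qquad y^+=y-A(y+qu),$$

with a scalar $a$ and a diagonal matrix $A$. On the event of the lemma, $a\ge\eta h/\bar\alpha=18$. The samples of the last three coordinates are at least $1/2$, so $0\preceq A\preceq4I$.

If $\|y\|\le|u|$, it follows that

$$|u^+|\ge(7a/8-1)|u|\ge14|u|,\qquad\|y^+\|\le4|u|.$$

By induction $|u_T|\ge14^T$. Therefore $\mathbb EP(w_T)\ge\frac78\big(196/(4e^3)\big)^T\Delta_0\ge\frac78\Delta_0$. ∎

### B.3 Proof of Theorem 2

We use Pólya's theorem (see Aigner and Ziegler, 2004): for a nonconstant monic polynomial $F$, the set $\{x\in\mathbb R:|F(x)|\le2\}$ has measure at most $4$. By rescaling, if $F$ has degree $T$ and a leading coefficient of modulus at least $b^T$, then

$$\operatorname{meas}\{x\in\mathbb R:|F(x)|\le R^T\}\le4R/b.\tag{9}$$

**The quadratic.** Put $A_0=8000e^{12}$ and $h=2^{-11}\ell/N$. For small $c$ we have $4A_0\mu\le h\le2^{-11}$ and $\ell\ge3$.

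Take the direct sum of $\lceil e^{6\ell}\rceil$ copies of $G_\sigma$ for each $\sigma\in\Sigma$. There are $K\le2e^{7\ell}$ copies in total. Put the entry $\mu/(8K)$ between every two distinct heads. Finally, add one decoupled slow coordinate of curvature $\mu$.

The resulting matrix $H$ has nonnegative entries and dimension $4K+1\le e^{8\ell}$. It satisfies $\frac34\Lambda\preceq H\preceq\frac54\Lambda$, where $\Lambda$ is its diagonal.

Let $P(w)=\frac12w^\top Hw$. Start with every head equal to $1$ and the other coordinates of the copies equal to $0$. Choose the slow coordinate so that it contributes exactly $\Delta_0/2$. The copies contribute the other half, so $\Delta_0/2\le\frac58hK$.

**Small step-sizes.** Suppose that $\eta<A_0\bar\alpha/h$. Every $\eta'\in[\eta,1.05\eta]$ satisfies $\eta'\mu/\bar\alpha\le2A_0\mu/h\le1/2$. Since $\mu/h=2^{11}N/(\kappa\ell)$, applying (8) to the slow coordinate gives (6) deterministically.

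**Large step-sizes.** Suppose that $\eta\ge A_0\bar\alpha/h$. Split $\{0,\dots,T-1\}$ into $\lceil T/\ell\rceil$ consecutive windows of length at most $\ell$.

For each window, Lemma 2 gives a value of $\sigma$ for which the head estimate of an isolated copy stays in $[-\mu/2,\mu/2]$ throughout the window with probability at least

$$\kappa^{-2}e^{-\ell}4^{-\ell}\ge e^{-5\ell}.$$

For different copies these events depend on disjoint probe coordinates, so they are independent. The entries between heads change each estimate by at most $\mu/8$. There are at most $e^\ell$ windows. Hence, except with probability $e^\ell\exp(-e^\ell)\le0.01$, every window has a head whose entry of $\hat D_t$ is at most $\bar\alpha$ throughout that window.

Fix probes with this property, and let $i_t$ be the head chosen for the window containing $t$. Put $i_{-1}=i_0$.

On a quadratic, the matrices $\hat D_t$ do not depend on the step-size. Thus coordinate $i_{T-1}$ of $w_T$ is a polynomial $F(\eta')$ of degree at most $T$ in the step-size $\eta'$. Up to sign, its coefficient of degree $T$ is

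$$\big(\hat D_{T-1}^{-1}H\cdots\hat D_0^{-1}Hw_0\big)_{i_{T-1}}\ \ge\ \prod_{t=0}^{T-1}\frac{H_{i_ti_{t-1}}}{(\hat D_t)_{i_ti_t}}\ \ge\ \Big(\frac{e^{-8}h}{\bar\alpha}\Big)^T.$$

The first inequality keeps one term of a sum of nonnegative terms. For the second, the head changes at most $T/\ell$ times, and each change replaces a factor $h$ by $\mu/(8K)\ge he^{-8\ell}$.

By (9), $|F(\eta')|>e^{4T}$ outside a set of measure at most $4e^{12}\bar\alpha/h$. This is at most $1\%$ of the length of $[\eta,1.05\eta]$. Outside this set,

$$P(w_T)\ge\tfrac38hF(\eta')^2\ge\tfrac38he^{8\ell}\ge\tfrac58hK\ge\Delta_0/2.$$

For a uniformly random $\eta'$ in the interval, (6) therefore fails with probability at most $0.02$. By Markov's inequality, at most one fifth of the step-sizes have failure probability above $0.1$. This proves (b).

**Every step-size.** Given $\eta$, use (b) to choose $\omega\in[1,1.05]$ such that (6) holds with probability at least $0.9$ for the step-size $\omega\eta$. Let $\mathcal X$ consist of the origin and all points that this run can visit up to time $T$. The set is finite, because the probes take finitely many values.

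Put $\varphi(r)=r\max\{1-r,0\}^3$ and

$$\tilde P(w)=\omega P(w)-(\omega-1)\sum_{x\in\mathcal X}\frac\rho2\,\varphi\Big(\frac{\|w-x\|_H^2}\rho\Big),$$

where $\rho>0$ is so small that the summands have disjoint supports. This function is twice continuously differentiable.

Relative to $H$, the Hessian of a summand has eigenvalues $\varphi'(r)$ and $\varphi'(r)+2r\varphi''(r)$. On $[0,1]$,

$$|\varphi'(r)|=(1-r)^2|1-4r|\le1,\qquad|2r\varphi''(r)|=12r(1-r)|2r-1|\le3.$$

Hence $0.85H\preceq\nabla^2\tilde P\preceq1.25H$, and Assumption 1 holds.

At every point of $\mathcal X$ we have $\tilde P=\omega P$, $\nabla\tilde P=\omega\nabla P$ and $\nabla^2\tilde P=H$. In particular $\tilde P^*=0$. By induction, the run on $\tilde P$ with step-size $\eta$ coincides with the run on $P$ with step-size $\omega\eta$. This proves (a). ∎

### B.4 Proof of Theorem 3

In the variables $D^{1/2}w$ both methods are unscaled. Each $f_i$ is then $L'$-smooth and $\mu'$-strongly convex, with $L'=16$ and $\mu'=1/(2\chi)$, and $\eta=1/(6L')$. We work in these variables. For $n=1$ both methods are gradient descent, and the claim is standard.

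For L-SVRG with these parameters, Kovalev et al. (2020) prove that

$$\|w_t-w^*\|^2+\frac{4\eta^2}{pn}\sum_i\|\nabla f_i(y)-\nabla f_i(w^*)\|^2$$

contracts in expectation by the factor $\max\{1-\eta\mu',1-p/2\}$ in each step. Its initial value is at most $(1+n/9)\|w_0-w^*\|^2$. Passing to function values costs a factor $L'/\mu'=32\chi$, which gives the required number of iterations.

For SARAH, put $e_t=v_t-\nabla P(w_t)$ and $s=\nabla f_i(w_{t+1})-\nabla f_i(w_t)$. As in Nguyen et al. (2017), co-coercivity gives

$$\|v_t+s\|^2\le\|v_t\|^2-11\|s\|^2.$$

Without a refresh, $\mathbb E_t\|e_{t+1}\|^2\le\|e_t\|^2+\mathbb E_t\|s\|^2$. So $Q_t=8\|e_t\|^2+\|v_t\|^2$ satisfies

$$\mathbb E_tQ_{t+1}\le(1-p)Q_t+p\|\nabla P(w_{t+1})\|^2\le(1-p)Q_t+2p\|\nabla P(w_t)\|^2+\tfrac p{18}\|v_t\|^2.$$

Smoothness gives $P(w_{t+1})\le P(w_t)-\frac\eta2\|\nabla P(w_t)\|^2+\frac\eta2\|e_t\|^2$. For $\Psi_t=P(w_t)-P^*+\frac\eta{8p}Q_t$ we obtain

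$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\tfrac\eta4\|\nabla P(w_t)\|^2-\tfrac\eta{16}Q_t\le\max\{1-\eta\mu'/2,\,1-p/2\}\,\Psi_t.$$

Moreover $\Psi_0\le(1+n/24)\Delta_0$. After the first full gradient, an iteration of either method has expected cost $O(1)$. ∎

## Appendix C. Probe-Scaled Methods

The proof of Theorem 4 hides a curvature parameter from the probes in each of many independent blocks. The iterates are polynomials in this parameter, as in Arjevani and Shamir (2016). A counting argument then shows that shared coefficients cannot fit all blocks at once.

### C.1 A Chebyshev inequality

Fix $S>0$. For $0\le j\le T$, let

$$x_j=\cos(j\pi/T),\qquad s_j=S(1-x_j)/2.$$

Let $\nu$ be the probability vector with $\nu_0=\nu_T=1/(2T)$ and $\nu_j=1/T$ otherwise. The next lemma is a form of the classical worst case for conjugate gradients (Greenbaum, 1979).

**Lemma 3.** If $\theta>0$ and $r$ is a polynomial of degree at most $T$ with $r(-\theta)=1$, then

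$$\sum_j\frac{\nu_jr(s_j)^2}{s_j+\theta}\ge e^{-4T\sqrt{\theta/S}}\sum_j\frac{\nu_j}{s_j+\theta}.$$

*Proof.* Put $x=1+2\theta/S$. The barycentric weights of the nodes $x_j$ are proportional to $(-1)^j\nu_j$, and $x-x_j=2(s_j+\theta)/S$. So the Lagrange basis polynomials take the values $Z(-1)^j\pi_j$ at $x$, where $Z$ is a constant and $\pi$ is the probability vector proportional to $\nu_j/(s_j+\theta)$.

The Chebyshev polynomial $\mathcal T_T$ satisfies $\mathcal T_T(x_j)=(-1)^j$. Interpolating it gives $Z=\mathcal T_T(x)\le e^{2T\sqrt{\theta/S}}$. Interpolating $r$ gives

$$1\le Z\sum_j\pi_j|r(s_j)|\le Z\Big(\sum_j\pi_jr(s_j)^2\Big)^{1/2}.\qquad∎$$

### C.2 Proof of Theorem 4

Let $K=C_0T^6$, with $C_0$ a large integer constant, and put

$$M=1000N^2K,\qquad S=\frac1{20\sqrt{N\kappa}},\qquad R=\sum_j\frac{\nu_j}{s_j+\mu},\qquad\gamma=e^{-22T(N/\kappa)^{1/4}}.$$

**Step 1: a random problem.** Equip the pairs $\xi=(g,W)$, with $g\in\mathbb R^M$ and $W$ a symmetric $M\times M$ matrix, with the Euclidean norm $(\|g\|^2+\|W\|_F^2)^{1/2}$. Define

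$$H(s,\xi)=\begin{pmatrix}\mu+s&\frac{\sqrt\mu}{8\sqrt M}\,g^\top\\[2pt]\frac{\sqrt\mu}{8\sqrt M}\,g&I+\frac1{8M}W\end{pmatrix},\qquad\Lambda_s=\operatorname{diag}(\mu+s,1,\dots,1).$$

Call $\xi$ *small* if $\|g\|\le2\sqrt M$ and $\|W\|_F\le2M$. For small $\xi$ and $s\in[0,S]$,

$$\tfrac12\Lambda_s\preceq H(s,\xi)\preceq\tfrac32\Lambda_s,\qquad\mu I\preceq\Lambda_s\preceq I.\tag{10}$$

For $k=1,\dots,K$, independently draw a standard Gaussian $\xi_k$ and a number $s^{(k)}$ that equals $s_j$ with probability $\nu_j$. Put $H_k=H(s^{(k)},\xi_k)$ and $e=(1,0,\dots,0)^\top$. Every component equals

$$P(w)=\sum_{k=1}^K\Big(\tfrac12(w^k)^\top H_kw^k-e^\top w^k\Big),$$

and $w_0=0$. The dimension is $K(M+1)\le CN^2T^{12}$.

By Chebyshev's inequality, except with probability $4K/M\le0.004$, all blocks satisfy $\|g_k\|^2\le2M$ and $\|W_k\|_F^2\le2M^2$. In that case every point within distance $1$ of any $\xi_k$ is small. In particular, Assumption 1 holds.

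On this event (10) gives $2\Delta_0=\sum_ke^\top H_k^{-1}e\le\sum_k2/(\mu+s^{(k)})$. The last sum has mean $2KR$. So, except with further probability $0.05$,

$$2\Delta_0\le40KR.\tag{11}$$

**Step 2: a direction that the probes miss.** The Hessian is constant, so we may draw all probe vectors in advance. Restrict them to one block. Let $\zeta\in\{\pm1\}^N$ contain their first coordinates, and let the columns of $Z\in\{\pm1\}^{M\times N}$ contain the remaining ones.

We have $\mathbb E\|Z^\top Z-MI\|_F^2\le N^2M$. Hence $Z^\top Z\succeq\frac M2I$ in all blocks, except with probability $4N^2K/M=0.004$. Condition on such probe vectors and on the independent randomness of the method.

In each block, dropping the index $k$, define

$$q=Z(Z^\top Z)^{-1}\zeta,\qquad u=\begin{pmatrix}1\\-q\end{pmatrix},\qquad v=\big(8\sqrt{M\kappa}\,q,\ -8Mqq^\top\big).$$

Then $u$ is orthogonal to every probe vector, and $\|q\|^2\le2N/M$. Moreover $\|v\|^2\le128N\kappa+256N^2\le384N\kappa$, so $S\|v\|\le1$.

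With $\tilde\xi=\xi+sv$, direct substitution gives

$$H(s,\xi)=H(0,\tilde\xi)+s\,uu^\top.\tag{12}$$

The responses to the probes therefore depend only on $\tilde\xi_1,\dots,\tilde\xi_K$. Conditionally on these, the matrices $B_j$ are fixed and the $s^{(k)}$ are independent.

Call a block *good* if $\tilde\xi$ is small and $S|\langle\tilde\xi,v\rangle|\le4$. The variable $S\langle\tilde\xi,v\rangle$ is a centered Gaussian of variance at most one plus a number in $[0,1]$. So the second condition fails with probability at most $0.003$. By Step 1 and Markov's inequality, at least $K/2$ blocks are good, except with further probability $0.006$.

By Bayes' rule, $\Pr(s=s_j\mid\tilde\xi)$ is proportional to

$$\nu_j\exp\big(s_j\langle\tilde\xi,v\rangle-s_j^2\|v\|^2/2\big).$$

In a good block the exponent lies in $[-4.5,4]$. Thus

$$\Pr(s=s_j\mid\tilde\xi)\ge e^{-9}\nu_j.\tag{13}$$

In Steps 3 and 4 we also condition on all the $\tilde\xi_k$, with at least $K/2$ good blocks.

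**Step 3: fixed coefficients.** Let $\psi$ be the vector of all coefficients in (7). It has at most $T^3$ entries. For fixed $\psi$ the blocks evolve separately, since the $B_j$ are diagonal. By (12) and induction, block $k$ of $w_T$ is a polynomial $w^k(\psi,s)$ of degree at most $T$ in $\psi$ and at most $T-1$ in $s=s^{(k)}$.

Consider a good block. Write $\bar H=H(0,\tilde\xi)$, $\bar H_s=\bar H+suu^\top$ and

$$E_k(\psi,s)=\|\bar H_s^{-1}e-w^k(\psi,s)\|_{\bar H_s}^2.$$

At $s=s^{(k)}$, this is twice the block's contribution to $P(w_T)-P^*$.

Put $a=u^\top\bar H^{-1}u$ and $a'=u^\top\bar H^{-1}e$. By (10),

$$a\ge2\kappa/3,\qquad|a'-a|\le\sqrt{2a}\,\|q\|\le a/2.$$

The Sherman–Morrison formula gives $u^\top\bar H_s^{-1}=u^\top\bar H^{-1}/(1+sa)$. Set $\theta=1/a\le3\mu/2$ and

$$r(s)=1-(1+sa)\,u^\top w^k(\psi,s)/a'.$$

This polynomial has degree at most $T$, and $r(-\theta)=1$. By the Cauchy–Schwarz inequality,

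$$E_k(\psi,s)\ge\frac{\big(u^\top\bar H_s^{-1}e-u^\top w^k(\psi,s)\big)^2}{u^\top\bar H_s^{-1}u}=\Big(\frac{a'}a\Big)^2\frac{r(s)^2}{s+\theta}\ge\frac{r(s)^2}{4(s+\theta)}.$$

Since $\theta/S\le30\sqrt{N/\kappa}$ and $s_j+\theta\le\frac32(s_j+\mu)$, Lemma 3 gives

$$\sum_j\nu_jE_k(\psi,s_j)\ge\rho:=\gamma R/6.$$

Every $\nu_j$ is at least $1/(2T)$, so this inequality remains true when $E_k$ is truncated at $2T\rho$. With (13), we obtain for every fixed $\psi$

$$\mathbb E\min\{E_k(\psi,s^{(k)}),\,2T\rho\}\ge e^{-9}\rho.\tag{14}$$

**Step 4: all coefficients at once.** Define

$$V=\sup_{\psi,\,y}\Big|\sum_{k\text{ good}}\Big(\mathbf 1\{E_k(\psi,s^{(k)})>y\}-\Pr\big(E_k(\psi,s^{(k)})>y\big)\Big)\Big|.$$

We use the bound of Warren (1968) in the form given by Goldberg and Jerrum (1995): $K$ real polynomials of degree at most $b$ in $J\le K$ variables have at most $(8ebK/J)^J$ sign patterns.

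For fixed $s^{(k)}$, the functions $E_k(\psi,s^{(k)})-y$ are polynomials of degree at most $2T$ in at most $T^3+1$ variables. The logarithm of the number of indicator patterns is therefore at most $CT^3\log(TK)$. Symmetrization and the maximal inequality for finitely many sums of signs give

$$\mathbb EV\le C\sqrt{KT^3\log(TK)},$$

with $C$ independent of $C_0$. For large $C_0$, Markov's inequality yields $V\le e^{-9}K/(8T)$, except with probability $0.01$.

Integrate the indicators over $y\in[0,2T\rho]$ and use (14). Simultaneously for all $\psi$,

$$2(P(w_T)-P^*)\ge\frac K2e^{-9}\rho-2T\rho V\ge\frac{e^{-9}}{24}\gamma KR.$$

Together with (11), this gives $P(w_T)-P^*\ge c\gamma\Delta_0$, however the coefficients are chosen.

The failure probabilities sum to less than $0.1$, and the successful event includes Assumption 1. Averaging over the random problem gives one fixed problem with the stated property. ∎

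### C.3 Proof of Theorem 5

Work on the event of Lemma 1. The model $M$ satisfies

$$\tfrac2\chi\check D\preceq2\Lambda\preceq\nabla^2M\preceq8\Lambda\preceq64\check D.$$

Since $\nabla^2P\preceq2\Lambda$, we have $P(w)-P(\bar w)\le M(w)$. Also $M(\bar w)=0$ and $\min M\le-\frac1{16}\|g\|_{\Lambda^{-1}}^2$.

On a function of condition number $32\chi$, Nesterov's method multiplies the initial gap by at most $2(1-1/\sqrt{32\chi})^k$ in $k$ steps (Nesterov, 2004). Step 3 therefore returns a point $w^+$ with $M(w^+)\le\frac12\min M$.

Strong convexity gives $P(\bar w)-P^*\le\|g\|_{\Lambda^{-1}}^2$. Hence

$$P(w^+)-P^*\le\tfrac{31}{32}\big(P(\bar w)-P^*\big).$$

Each round costs $O(n+\sqrt\chi)$ component gradients. ∎

## Appendix D. Corollaries 1–3

Write $\lambda=\log(1/\varepsilon)$ and $\ell=\log(30d)$.

**Upper bounds.** A sufficiently large $\alpha$ makes $\hat D_t=\alpha I$. After rescaling the step-size, Theorem 3 applies with $D=LI$ and $\chi=\kappa$. This gives the upper bound in Corollary 1(a).

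For the other bounds, apply Lemma 1 with $\delta=0.1$ and the following choices. In the range (2), each has $m\ge128\ell$.

| Result | Method | $m$ |
|---|---|---|
| Corollary 1(b) | Theorem 3 with $D=\hat D_0$, that is, $\beta_t\equiv1$ | $\lceil(\kappa\ell\lambda)^{1/2}\rceil$ |
| Corollary 2 | Theorem 3 with $D=\check D$ | $\lceil(\kappa\ell)^{1/3}\lambda^{2/3}\rceil$ |
| Corollary 3 | Theorem 5 | $\lceil(\kappa\ell)^{1/5}\lambda^{4/5}\rceil$ |

In Theorem 3, use the accuracy $\varepsilon/10$ and Markov's inequality. In each case the success probability is at least $0.8$. The cost is $\tilde O(n+m)$, and it is $O(m)$ when $n=1$.

**The term $n$.** The methods in Corollaries 1 and 2 begin with a full gradient. For Corollary 3, take $f_i(w)=\frac12\|w\|^2-e_i^\top w$ and $w_0=0$, where $e_i$ is the $i$th coordinate vector. By (7), a coordinate stays zero until its component is queried. Thus $P(w_T)-P^*\ge(1-T/n)\Delta_0$.

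For the remaining bounds we may assume that the numbers $N$ of probes and $T$ of steps are at most $c\kappa$. The dimension in (2) is then large enough for Theorem 4. It shows that success, in expectation or with probability $2/3$, requires

$$T\ge c(\kappa/N)^{1/4}\lambda.\tag{15}$$

On identical components, $T$ iterations of (5) form a probe-scaled method with $T$ gradients. So (15) also applies to those iterations.

**Corollary 3.** Inequality (15) gives $N+T\ge c\kappa^{1/5}\lambda^{4/5}$.

**Corollary 1.** Put $N=m+T$. For (a), if $T\ge\log\kappa$, then Theorem 1 forces $T=\Omega(\kappa)$. Otherwise (15) gives $N\ge c\kappa/\log^4\kappa$.

For (b), we may assume $N\le\sqrt{\kappa\lambda\log d}\le\kappa^{3/5}$. Then (15) and $\lambda\ge C$ give $T\ge\kappa^{1/10}\ge\log d$. Apply Theorem 2(a) with $\lfloor\frac18\log d\rfloor$ in place of $\ell$. Success requires $N^2\ge TN\ge c\kappa\lambda\log d$.

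**Corollary 2.** On a quadratic with identical components and Hessian $H$, the iteration gives

$$w_T-w^*=(I-BH)^T(w_0-w^*),$$

where $B$ is a fixed diagonal matrix computed from $N$ probes. We shorten this iteration using the Chebyshev expansion of a monomial (see Sachdeva and Vishnoi, 2014). If $X$ is a sum of $T$ independent uniform signs, then $x^T=\mathbb E\,\mathcal T_{|X|}(x)$. Put

$$J=\Big\lceil\sqrt{2T\log(2/\sqrt\varepsilon)}\Big\rceil,\qquad F(x)=\mathbb E\big[\mathcal T_{|X|}(x)\,\mathbf 1\{|X|\le J\}\big].$$

Hoeffding's inequality gives $\Pr(|X|>J)\le\sqrt\varepsilon$. Hence $F(1)\ge1/2$, and $|F(x)|\le|x|^T+\sqrt\varepsilon$ on $[-1,1]$. Outside this interval all terms of the expansion have the same sign, so $|F(x)|\le|x|^T$.

Define $w'$ by

$$w'-w^*=F(I-BH)(w_0-w^*)/F(1).$$

This point is an affine combination of $w_0,\dots,w_J$, so it is the output of a probe-scaled method with budget $(N,J)$. The matrix $I-BH$ is self-adjoint in the inner product defined by $H$. Expanding in its eigenvectors shows that $w'$ is a $16\varepsilon$-solution whenever $w_T$ is an $\varepsilon$-solution.

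Theorem 4 now gives $J\ge c(\kappa/N)^{1/4}\lambda$. Since $J^2\le CT\lambda$, we obtain $T\ge c\sqrt{\kappa/N}\,\lambda$. Therefore $N+T\ge c\kappa^{1/3}\lambda^{2/3}$. ∎
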